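# When knowledge-based programs have implementations: an exact criterion for finite environments and positive tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge-based program may have no implementation, or several. This paper determines when these failures are impossible. Fix a finite environment with the observational semantics, a finite set of knowledge tests from the positive fragment of CTLK, and, for each observation, a union-closed family of action sets that may be enabled. For the programs built from these ingredients, nondeterministic ones included, five properties are shown to be equivalent:

- each program has an implementation;
- none has two;
- every implementation is maximal among the sound substitutions;
- each program is implemented by the ordered synthesis method of Huang and van der Meyden, for some program-dependent order on observations;
- no protocol has *self-supporting* knowledge.

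The last condition is coNP-complete. When it holds, implementations can be computed in PTIME if the environment is asynchronous and skipping is always an option. With synchronous perfect recall and positive tests whose only temporal operator is $AX$, existence and uniqueness separate, and each receives an exact criterion.

## 1 Introduction

A *knowledge-based program* [6] tells each agent what to do as a function of what it knows. What an agent knows depends on the runs that the program generates, so an implementation is the solution of a fixed point equation. The equation may be unsolvable. Deciding solvability is NP-hard even for a fixed single-agent program without temporal operators [7]. The classical guarantee of a unique solution, due to Fagin, Halpern, Moses and Vardi [6], requires that knowledge be determined by the past, so that the solution can be built by induction on time.

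Huang and van der Meyden [7] proposed a way to proceed without this guarantee. Following [5], they ask only for sound substitutes for the knowledge tests. They compute these in a chosen order, evaluating each test in a system where the choices not yet made are left open. The result is always sound, and sometimes it implements the original program exactly. Their paper ends by asking for sufficient conditions under which it does so.

We answer this question, and give an exact form of the existence and uniqueness theorem, for finite environments with the observational semantics and positive tests. Like the classical theorem, our result concerns all programs that use given tests in a given environment. The sets of actions available at each observation may also be restricted, provided that they are closed under union.

The criterion mentions no program. Call a set of observations *self-supporting* for a concrete protocol if each of them loses some knowledge when behaviour on that set is left open. Our main result, Theorem 1, is that every program has an implementation if and only if no protocol has a self-supporting set. The same condition characterizes uniqueness of implementations, their optimality, and the success of ordered synthesis under a suitable order on observations.

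The criterion says that each protocol, taken alone, has a non-circular explanation of its knowledge. Different protocols may need incompatible explanations, and there may be no decision whose knowledge can be settled in advance. An induction on time or on a dependency order is therefore unavailable. We use an exchange argument instead.

We also extend the criterion to synchronous perfect recall with positive next-step tests, and determine its complexity in the observational case. We obtain a PTIME synthesis algorithm when the criterion holds, the environment is asynchronous, and agents can always skip. Whether PTIME synthesis is possible whenever the criterion holds is left open.

Sections 2 and 3 fix the model and the programs. Section 4 states the criterion and its consequences, and Section 5 proves it. Section 6 treats perfect recall, and Section 7 complexity. Earlier work is discussed in Section 8, and open problems in Section 9.

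## 2 A semantic model for knowledge and time

We use the model of [7]. An *environment* for a finite set of agents is a tuple
$$E=\langle S,I,\{\mathit{Acts}_i\},\longrightarrow,\{O_i\},\pi\rangle .$$
It has a finite set $S$ of states, initial states $I\subseteq S$, and a finite set $\mathit{Acts}_i$ of actions for each agent $i$. Transitions are labelled by joint actions, and every joint action has a transition from every state. Each agent has an action **skip**, and the state stays unchanged when all agents skip. The function $O_i$ gives agent $i$'s observation of a state, and $\pi$ interprets the atomic propositions. A proposition is *local* to $i$ if its value depends only on $O_i$. Each observation of $i$ is assumed to be definable from propositions local to $i$.

A *view* is a pair $v=(i,o)$ with $o\in O_i(S)$. We write $V$ for the set of views. A *protocol* $\alpha$ assigns a nonempty set $\alpha(v)\subseteq \mathit{Acts}_i$ to each view $v=(i,o)$. The system $\mathcal I(\alpha)$ consists of all runs from $I$ in which, at every step, each agent takes an action assigned to its current view.

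Formulas of CTLK are evaluated at points $(r,m)$, where $r$ is a run and $m$ a time. The quantifier $A$ ranges over the runs that agree with $r$ up to time $m$. In the *observational* semantics, $K_i\psi$ holds if $\psi$ holds at every point where $i$ makes the same observation. The positive fragment $\mathrm{CTLK}^+$ is given by
$$\psi::=p\mid\neg p\mid\psi\wedge\psi\mid\psi\vee\psi\mid AX\psi\mid A(\psi\,U\,\psi)\mid A(\psi\,R\,\psi)\mid K_i\psi .$$
A *test* for agent $i$ is a formula $K_i\psi$. It *holds at the view* $(i,o)$ if it holds at all points where $i$ observes $o$. In particular, all tests hold at a view that never occurs.

For sets of actions $B,C$ at a view $(i,o)$, write $B\preceq C$ if the following holds. Whenever $O_i(s)=o$ and $s\xrightarrow{\mathbf a}t$ with $\mathbf a_i\in B$, some action of $C$ can replace $\mathbf a_i$ and still give a transition from $s$ to $t$. This is a preorder, and $B\subseteq C$ implies $B\preceq C$.

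**Lemma 1.** *Suppose $\alpha(v)\preceq\beta(v)$ for all views $v$. Then a $\mathrm{CTLK}^+$ test that holds at a view in $\mathcal I(\beta)$ also holds there in $\mathcal I(\alpha)$.*

*Proof.* Replacing the agents' actions one at a time shows that every run of $\mathcal I(\alpha)$ is a run of $\mathcal I(\beta)$. A positive formula quantifies only universally over runs. By induction on the formula, its truth at a point survives the removal of other runs, as in [7, Lemma 1]. □

## 3 Knowledge-based programs and frames

A *knowledge-based program* $P$ gives each agent $i$ a statement
$$\mathbf{do}\ \ \phi_1\to a_1\ [\,]\ \dots\ [\,]\ \phi_n\to a_n\ \ \mathbf{od}.$$
The guards $\phi_j$ are boolean combinations of propositions local to $i$ and *template variables* belonging to $i$. Each such variable $x$ has a test $\kappa(x)=K_i\psi$. Variables may occur negated in guards, so a program with positive tests can still act on ignorance. The enabled actions are those with a true guard, or just **skip** if there are none.

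A *substitution* $\theta$ gives each variable of agent $i$ a truth value at each view of $i$, and so determines a protocol $P\theta$.

- It is *sound* if $\kappa(x)$ holds in $\mathcal I(P\theta)$ at every view where $\theta$ makes $x$ true.
- It is an *implementation* if $\kappa(x)$ holds at exactly those views.

This convention makes an implementation set its variables to true at views that never occur. Doing so does not affect the runs, and it avoids counting one behaviour twice.

Write $\theta\le\theta'$ if $\theta'$ makes each variable true wherever $\theta$ does. The sound substitutions are the implementations of the *sound local proposition specification* associated with $P$. Maximality under $\le$ is the notion of optimality proposed for them in [7].

### Frames

A *frame* $F$ consists of

1. an environment $E$;
2. a finite set $\Phi_i$ of $\mathrm{CTLK}^+$ tests for each agent $i$;
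3. for each view $v=(i,o)$, a *menu* $M_v$, which is a nonempty family of nonempty subsets of $\mathit{Acts}_i$, closed under union.

The members of $M_v$ are its *options*, and the largest is written $\top_v$. A menu is *full* if it contains every nonempty set of actions. A protocol is *admissible* if it chooses an option at every view. The protocol that always chooses $\top_v$ is written $\top$.

A program *fits* $F$ if its tests belong to the sets $\Phi_i$ and, at every view, every assignment to its variables enables an option. A program with positive tests has a frame of its own. This consists of the tests that it uses and, at each view, the unions of the sets that it can enable there.

For $v=(i,o)$, define the *knowledge* at $v$ under $\alpha$ by
$$k_v(\alpha)=\{\phi\in\Phi_i:\ \phi\text{ holds at }v\text{ in }\mathcal I(\alpha)\}.$$
A *rule* is a family $f$ of maps $f_v:\mathcal P(\Phi_i)\to M_v$. A *solution* of $f$ is an admissible protocol $\alpha$ such that
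$$\alpha(v)=f_v(k_v(\alpha))\qquad\text{for all }v\in V. \tag{1}$$

**Lemma 2.** *Each program that fits $F$ determines a rule whose solutions correspond bijectively to the implementations of the program. Every rule arises from a fitting program with one variable for each test.*

*Proof.* Let $f_v(y)$ be the set enabled at $v$ when the true variables are those $x$ with $\kappa(x)\in y$. If $\theta$ is an implementation, then $\alpha=P\theta$ satisfies (1), and $\theta$ can be read off from the sets $k_v(\alpha)$. Conversely, the substitution read off from a solution $\alpha$ has $P\theta=\alpha$, so it is an implementation.

Given a rule $f$, guard each action $a$ of agent $i$ by a disjunction over the pairs $(o,y)$ with $a\in f_{(i,o)}(y)$. The disjunct for $(o,y)$ says that the observation is $o$ and that the true variables are exactly those for $y$. □

### Ordered synthesis

Let $P$ have positive tests, and let $v_1,\dots,v_n$ enumerate $V$. *Ordered synthesis* starts with the protocol $\alpha_0$ that allows, at each view, every action that $P$ can enable there. At step $j$ it makes a variable $x$ true at $v_j$ exactly when $\kappa(x)$ holds at $v_j$ in $\mathcal I(\alpha_{j-1})$. It then obtains $\alpha_j$ by replacing $\alpha_{j-1}(v_j)$ with the set enabled by these values. The protocols only shrink, so the resulting substitution is sound by Lemma 1.

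This is the ordered semantics of [7] with its approximation scheme $\mathcal I^\top$, applied after splitting each variable by observation. A variable with test $K_i\psi$ is split into variables with tests $K_i(p_o\Rightarrow\psi)$, where $p_o$ defines the observation $o$.

## 4 Self-supporting knowledge

For an admissible protocol $\alpha$ and a set $D$ of views, let $\alpha^D$ be the protocol that chooses $\top_v$ for $v\in D$ and agrees with $\alpha$ elsewhere. Say that $D$ is *self-supporting for* $\alpha$ if it is nonempty and
$$k_v(\alpha^D)\ne k_v(\alpha)\qquad\text{for every }v\in D .$$
By Lemma 1, each of these differences is a loss of knowledge. Intuitively, every view in $D$ owes part of its knowledge to choices made within $D$. A frame is *well-posed* if no admissible protocol has a self-supporting set.

**Example 1.** In the picnic example of [7], Alice and Bob each bring wine or cheese, and each tests $K_iAX\,\mathit{wine}$. Consider the protocol in which Alice brings wine and Bob brings cheese. Alice knows that there will be wine, and she ceases to know it if her own choice is left open. Her initial view is therefore self-supporting by itself. □

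**Theorem 1.** *For every frame $F$, the following are equivalent under the observational semantics.*

- (a) *Every program that fits $F$ has an implementation.*
- (b) *Every program that fits $F$ has at most one implementation.*
- (c) *$F$ is well-posed.*
- (d) *For every program that fits $F$, ordered synthesis produces an implementation under some enumeration of the views.*
- (e) *Every implementation of a program that fits $F$ is maximal among the sound substitutions for that program.*

In particular, if the frame of $P$ is well-posed, then $P$ has exactly one implementation, which is optimal and is produced by ordered synthesis under some order. An individual program may have these properties without being in a well-posed frame. The theorem shows that no weaker condition on frames guarantees them.

We give two consequences before the proof. Draw an edge $u\to v$ if two admissible protocols that differ only at $u$ give different knowledge at $v$. Loops are allowed. Say that $\alpha$ *informs* $v$ if $k_v(\alpha)\ne k_v(\top)$.

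**Corollary 1.** *If no admissible protocol informs all the views on a directed cycle, then (a)–(e) hold.*

*Proof.* Suppose $D$ is self-supporting for $\alpha$, and let $v\in D$. Then $k_v(\top)\subseteq k_v(\alpha^D)\subsetneq k_v(\alpha)$, so $\alpha$ informs $v$. Passing from $\alpha$ to $\alpha^D$ one view at a time gives an edge into $v$ from some member of $D$. Since this holds for all $v\in D$, the set $D$ contains a directed cycle of informed views. □

**Example 2.** There are $n\ge3$ agents, numbered modulo $n$. They vote once, simultaneously. Agent $i$ votes for $i+1$ by action $1$, or for $i+2$ by action $2$. An agent is elected if it receives two votes. The next state records who is elected, and the agents observe only whether the vote has taken place. The menu at an initial view is $\{\{1\},\{2\},\{1,2\}\}$, and afterwards the only option is to skip. Agent $i$ has the test $K_iAX\,\mathit{elected}_i$.

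Only initial views have outgoing edges, and among them the edges are $i\to i+1$ and $i\to i+2$. Agent $i$ is informed exactly when $i-1$ chooses $\{1\}$ and $i-2$ chooses $\{2\}$. Agents $i$ and $i+1$ are never both informed, since they need different votes from $i-1$. A cycle of informed views can therefore use only steps of two. If $n$ is odd, such a cycle visits every agent, which is impossible. So for odd $n$, however each vote depends on the voter's knowledge, there is exactly one implementation.

If $n$ is even, let the even agents choose $\{2\}$ and the odd agents $\{1\}$. The initial views of the even agents are self-supporting, so some program has no implementation.

In the odd case no single order serves all programs. Given an agent $i$, take a protocol $\alpha$ that informs $i$. Consider the rule that chooses $\alpha(v)$ on knowledge $k_v(\alpha)$, and $\top_v$ otherwise. Its solution is $\alpha$. Any order that treats $i$ before the other voters makes $i$'s variable false at its initial view, and so misses the implementation. □

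Call a test *atemporal* if it has no temporal operators. When all atemporal tests are allowed, the restriction to positive tests can be dropped. For $v=(i,o)$, let $R_v(\alpha)$ be the least set that contains the reachable states where $i$ observes $o$, and contains every reachable state that some agent cannot distinguish from a member.

**Corollary 2.** *Suppose that distinct states of $E$ satisfy distinct sets of propositions, and take all menus to be full. Then the following are equivalent.*

1. *Every program with atemporal tests, allowing arbitrary nesting and negation, has an implementation in $E$.*
2. *For every protocol $\alpha$ and nonempty $D\subseteq V$, some $v\in D$ has $R_v(\alpha)=R_v(\alpha^D)$.*

*When they hold, the implementations are unique.*

*Proof.* Let $\chi_s$ be a boolean formula that defines the state $s$, and put $K_{\mathit{all}}\psi=\bigwedge_jK_j\psi$. Give agent $i$ the positive tests $K_iK_{\mathit{all}}^{|S|}\neg\chi_s$ for $s\in S$. The test for $s$ holds at $v$ exactly when $s\notin R_v(\alpha)$. So condition 2 says that this frame is well-posed.

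By induction on formulas, $R_v(\alpha)$ determines the truth at $v$ of every atemporal test. Hence, as in Lemma 2, the implementations of any atemporal program correspond to the solutions of a rule for this frame. Conversely, every program that fits the frame is atemporal. Apply Theorem 1. □

## 5 Proof of the criterion

The main part of the argument uses little of the structure of a frame. A *network* consists of a finite set $V$ and, for each $v\in V$,

- a finite preordered set $M_v$ with a designated greatest element $\top_v$, and
- a map $k_v$ from $\prod_uM_u$ to the subsets of a finite set, such that $k_v(\alpha)\supseteq k_v(\beta)$ whenever $\alpha\preceq\beta$ pointwise.

Rules, solutions and self-supporting sets are defined as before. By Lemma 1, every frame is a network.

**Lemma 3.** *Suppose that $\alpha$ and $\beta$ agree outside a nonempty set $D$, and that $k_v(\alpha)\neq k_v(\beta)$ for all $v\in D$. Then $\alpha$ and $\beta$ are distinct solutions of one rule.*

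*Proof.* Put $f_v(y)=\alpha(v)$ if $y=k_v(\alpha)$, and $f_v(y)=\beta(v)$ otherwise. Then $\alpha$ is a solution. The protocol $\beta$ satisfies (1) on $D$ because its knowledge there differs from that of $\alpha$. It satisfies (1) outside $D$ because the two protocols agree there. They are distinct because they give different knowledge. □

A *floor* for a component $f_v$ is an option $\bot_v\in M_v$ with $\bot_v\preceq f_v(y)$ for all $y$. Rules whose components all have floors can be solved directly.

**Lemma 4.** *In a network without self-supporting sets, a rule whose components all have floors has exactly one solution. Given the floors, it can be found by computing the knowledge of at most $2|V|$ protocols.*

*Proof.* Start with $D=V$ and $\lambda(v)=\bot_v$ for all $v$. While $D$ is nonempty, it is not self-supporting for $\lambda$. So we may choose $v\in D$ with $k_v(\lambda)=k_v(\lambda^D)$. Call this common value $y_v$, set $\lambda(v):=f_v(y_v)$, and remove $v$ from $D$.

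Say that $\beta$ is *compatible* with a stage of this procedure if it agrees with $\lambda$ outside $D$ and $\beta(u)$ lies in the range of $f_u$ for all $u\in D$. Such a $\beta$ satisfies $\lambda\preceq\beta\preceq\lambda^D$. Hence $k_v(\beta)=y_v$ for the view $v$ chosen at that stage.

The final protocol is compatible with every stage, so it is a solution. Any solution is compatible with the first stage. If a solution is compatible with a given stage, it chooses $f_v(y_v)$ at the view $v$ of that stage, so it is compatible with the next. It therefore equals the final protocol. □

A component of the form "if you know then do $a$, otherwise do $b$" need not have a floor. The next lemma shows that such components can be exchanged out of any counterexample.

**Lemma 5.** *In a network without self-supporting sets, every rule has exactly one solution.*

*Proof.* Call a rule *bad* if its number of solutions is not one, and suppose a bad rule exists. Choose a bad rule $f$ with as few nonconstant components as possible. Subject to this, choose it with as few components lacking a floor as possible. By Lemma 4, some $f_v$ lacks a floor. In particular, $f_v$ is not constant.

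For $B\in M_v$, replace $f_v$ by the constant $B$. The resulting rule has fewer nonconstant components, so it has exactly one solution $\alpha_B$. Put $y_B=k_v(\alpha_B)$. The protocols $\alpha_B$ are exactly those that satisfy (1) at every view other than $v$. Consequently, if $f_v$ is replaced by any map $g$, the set of solutions is
$$\{\alpha_B:\ g(y_B)=B\}. \tag{2}$$

If all the $y_B$ were equal, then (2) with $g=f_v$ would give exactly one solution of $f$. So there is a $B$ with $y_B\ne y_{\top_v}$, and necessarily $B\neq\top_v$. Define
$$g(y)=\begin{cases}B&\text{if }y=y_B,\\ \top_v&\text{otherwise.}\end{cases}$$
By (2), replacing $f_v$ with $g$ gives a rule with the two solutions $\alpha_B$ and $\alpha_{\top_v}$. This rule is bad, and it has the same number of nonconstant components as $f$. But $g$ has the floor $B$, so fewer of its components lack a floor. This contradicts the choice of $f$. □

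**Proposition 1.** *In any network, the following are equivalent: every rule has a solution; every rule has at most one solution; there is no self-supporting set.*

*Proof.* Choose a rule at random, with the values $f_v(y)$ independent and uniform in $M_v$. Each of the $\prod_v|M_v|$ protocols is a solution with probability $\prod_v|M_v|^{-1}$. The average number of solutions is therefore one, which proves the equivalence of the first two statements. The second implies the third by Lemma 3, with $\beta=\alpha^D$. The third implies both others by Lemma 5. □

*Proof of Theorem 1.* Conditions (a), (b) and (c) are equivalent by Lemma 2 and Proposition 1. Clearly (d) implies (a).

*(a) and (b) imply (d).* Let $P$ fit $F$, and let $\alpha$ be the protocol of its implementation. The initial protocol $\alpha_0$ of ordered synthesis is admissible, because menus are closed under union. Suppose that $v_1,\dots,v_{j-1}$ have been chosen so that ordered synthesis agrees with the implementation at these views. Let $D$ be the set of remaining views, and suppose it is nonempty. The protocols $\alpha_{j-1}$ and $\alpha$ agree outside $D$. By (b) and Lemma 3, some $v_j\in D$ has $k_{v_j}(\alpha_{j-1})=k_{v_j}(\alpha)$. Taking this view next preserves the agreement.

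*(b) implies (e).* Suppose that $\theta$ is an implementation, $\theta'$ is sound, and $\theta<\theta'$. Let $D$ be the set of views where they differ. The protocols $P\theta$ and $P\theta'$ agree outside $D$. At each $v\in D$, some variable $x$ is false under $\theta$ and true under $\theta'$. Hence $\kappa(x)\in k_v(P\theta')\setminus k_v(P\theta)$. Lemma 3 now contradicts (b).

*(e) implies (c).* Suppose $D$ is self-supporting for $\alpha$. By Lemmas 3 and 2, both $\alpha$ and $\alpha^D$ come from implementations of one fitting program with a variable for each test. We have $k_v(\alpha^D)\subseteq k_v(\alpha)$ for all $v$, with strict inclusion on $D$. Implementations are sound, so the one for $\alpha^D$ is not maximal. □

The order constructed for (d) also works for any sound approximation scheme at least as precise as $\mathcal I^\top$. At step $j$, such a scheme returns a set of tests between $k_{v_j}(\alpha_{j-1})$ and $k_{v_j}(\alpha)$, and these two sets are equal.

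## 6 Perfect recall

We now let the agents have synchronous perfect recall, still in a finite environment. A view is a pair $(i,o_0\dots o_m)$ consisting of an agent and an observation history. Two points are indistinguishable to $i$ when its histories at them are equal. Guards may use arbitrary predicates of the agent's history, and options are compared by inclusion. The other definitions are unchanged.

Lemmas 1–3 remain valid. In Lemma 2 there are only finitely many possible maps $f_v$, so finitely many predicates of the history suffice to express a rule. The set $V$ is now infinite, and a self-supporting set may be infinite too.

**Theorem 2.** *Let $F$ be a frame with synchronous perfect recall, whose tests are positive and have $AX$ as their only temporal operator.*

1. *Every program that fits $F$ has an implementation if and only if no admissible protocol has a finite self-supporting set.*
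2. *Every program that fits $F$ has at most one implementation if and only if no admissible protocol has any self-supporting set. In that case each has exactly one.*

*Proof.* Let $W_m$ be the finite set of views at times at most $m$, and let $d$ bound the nesting of $AX$ in the tests. Knowledge at a view in $W_m$ is determined by the run prefixes up to time $m+d$. These are determined by the protocol on $W_{m+d}$. So each $k_v$ depends on only finitely many views.

(1) Suppose there is no finite self-supporting set, and let $f$ be a rule. Fixing the options outside $W_m$ in any way gives a network on $W_m$ without self-supporting sets. By Lemma 5, some protocol satisfies the equations of $f$ on $W_m$. Choose such a protocol for each $m$. Since $V$ is countable and the menus are finite, a subsequence converges pointwise. Each equation involves finitely many views, so the limit solves $f$.

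Conversely, suppose a finite set $D$ is self-supporting for $\alpha$. Fix the options outside $D$ to those of $\alpha$. By Proposition 1, the resulting network on $D$ has a rule with no solution. Extend that rule by the constants $\alpha(v)$ outside $D$.

(2) A self-supporting set gives a rule with two solutions, by Lemma 3.

For the converse, assume there is no self-supporting set, and suppose that $\alpha\ne\beta$ both solve $f$. Then $k_w(\alpha)\ne k_w(\beta)$ for some view $w$.

Fix $m$ with $w\in W_m$. For an admissible $\delta$, Lemma 5 gives a unique protocol $s(\delta)$ that agrees with $\delta$ outside $W_m$ and satisfies the equations of $f$ on $W_m$. We have $s(\alpha)=\alpha$ and $s(\beta)=\beta$. So we may choose $\delta\in\{\alpha,\beta\}$ such that
$$k_w(s(\delta))\ne k_w(s(\top)).$$

Form a network on $W_m\cup\{*\}$, where the new element $*$ stands for all the views outside $W_m$. It has two options. The lower one follows $\delta$ at all those views, and the upper one follows $\top$. Put $k_*=k_w$. Extend $f$ by letting $*$ choose its lower option exactly when its knowledge is $k_w(s(\delta))$. Both $s(\delta)$ and $s(\top)$ solve this rule. By Proposition 1, the network has a self-supporting set. That set contains $*$, since otherwise it would be a finite self-supporting set of $F$.

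Replace $*$ by the views that it stands for. We obtain an admissible protocol $\gamma_m$ and a set $D_m\subseteq V$ such that
$$k_v(\gamma_m)\ne k_v(\gamma_m^{D_m})\qquad\text{for all }v\in(D_m\cap W_m)\cup\{w\}.$$
Pass to a subsequence on which $\gamma_m$ and the indicator function of $D_m$ converge pointwise, to $\gamma$ and the indicator of $D$. Each $k_v$ depends on finitely many views, so $k_v(\gamma)\ne k_v(\gamma^D)$ for all $v\in D\cup\{w\}$. The inequality for $w$ shows that $D$ is nonempty. Thus $D$ is self-supporting for $\gamma$, a contradiction.

The final assertion follows from part 1. □

**Example 3.** A single agent with a constant observation can set or clear a bit $p$. Its options are to set, to clear, or to do either, and its test is $K\,AX\,AX\,p$. The test holds at time $m$ exactly when the option at time $m+1$ is to set. No finite set is self-supporting, since its latest view loses nothing. The set of all views is self-supporting for the protocol that always sets. So every fitting program has an implementation, but some have more than one. □

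## 7 Complexity

We return to the observational semantics. Environments and menus are listed explicitly, so the sets $k_v(\alpha)$ can be computed in PTIME by CTLK model checking.

Call an environment *asynchronous* if every transition that is possible when an agent skips remains possible when that agent takes any other action, the other agents' actions being unchanged. Intuitively, an attempted action may always fail to be scheduled. In such an environment, $\{\mathbf{skip}\}\preceq B$ for every option $B$.

**Theorem 3.** *Deciding whether a frame is well-posed is coNP-complete. Hardness holds for asynchronous environments with one agent, three actions, full menus and the single test $Kp$.*

*Proof.* A protocol and a self-supporting set can be guessed and checked in polynomial time, so the problem is in coNP.

For hardness, take a 3-CNF formula in variables $z_1,\dots,z_n$. The actions are $0$, $1$ and **skip**, and every action has a self-loop at every state. The observations are $o_1,\dots,o_n,o_*$. The states and the remaining transitions are as follows.

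- There is a chain $u_1\to\dots\to u_n\to g\to\mathit{bad}$, in which either of the actions $0$ and $1$ allows each step. The state $u_j$ has observation $o_j$. The states $g$ and $\mathit{bad}$ have observation $o_*$.
- For each clause $c$ there is a chain $c_1\to c_2\to c_3\to\mathit{bad}$. If the $r$th literal of $c$ has variable $z_j$, then $c_r$ has observation $o_j$. The step from $c_r$ is allowed by the value of $z_j$ that falsifies this literal.

The initial states are $u_1$ and all the states $c_1$. The proposition $p$ is false only at $\mathit{bad}$. Further propositions name the observations.

The test $Kp$ always holds at $o_1,\dots,o_n$. It holds at $o_*$ exactly when $\mathit{bad}$ is unreachable. So the only possible self-supporting set is $\{o_*\}$. This set is self-supporting for $\alpha$ exactly when $g$ is reachable under $\alpha$ and $\mathit{bad}$ is not.

If $g$ is reachable, each $\alpha(o_j)$ contains $0$ or $1$. Choose one such value for each $z_j$. If $\mathit{bad}$ is unreachable, this assignment falsifies no clause. Conversely, given a satisfying assignment, choose its values at $o_1,\dots,o_n$ and skip at $o_*$. Then $g$ is reachable and $\mathit{bad}$ is not. The frame is therefore well-posed exactly when the formula is unsatisfiable. □

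Synthesis does not require first deciding whether the frame is well-posed.

**Theorem 4.** *Given a well-posed frame and a program that fits it, the implementation can be computed in time $2^h$ times a polynomial in the input size. Here $h$ is the number of views whose menu has no $\preceq$-least option. In particular, it can be computed in PTIME if the environment is asynchronous and every menu contains $\{\mathbf{skip}\}$.*

*Proof.* The relation $\preceq$ and each value $f_v(y)$ of the program's rule are computable in polynomial time. We recurse on the $h$ exceptional views, replacing their components by constants. Once all of them are constant, every component has a known floor, and Lemma 4 applies.

Otherwise, let $\alpha$ be the solution of the current rule $f$, and pick a remaining exceptional view $v$. Recursively compute the solution $\beta$ of the rule in which $f_v$ is replaced by the constant $\top_v$.

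We claim that $k_v(\alpha)=k_v(\beta)$. If not, the set $D=\{u:k_u(\alpha)\ne k_u(\beta)\}$ contains $v$. Outside $D$, both protocols apply the same component to the same knowledge, so they agree. Lemma 3 then gives a rule with two solutions, contrary to Lemma 5.

Hence $\alpha(v)=f_v(k_v(\beta))$. A second recursive call, with this constant at $v$, returns $\alpha$. There are two calls at each of $h$ levels. □

For a single agent with atemporal tests, adding a self-loop for every action changes no knowledge and makes the environment asynchronous. So Theorem 4 gives PTIME synthesis in all well-posed single-agent atemporal frames with full menus.

In an arbitrary well-posed frame, the unique implementation certifies either truth value of a template variable. A polynomial many-one reduction from SAT to the problem of determining such a value, producing only well-posed frames, would therefore imply NP = coNP.

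## 8 Related Work

Fagin et al. [6] obtain unique implementations in contexts that *provide witnesses*: a failure of knowledge at time $m$ is witnessed at a time no later than $m$. For atemporal tests, this rules out self-support. The protocols $\alpha$ and $\alpha^D$ have the same run prefixes until a view of $D$ first occurs, so they give that view the same knowledge. Their condition is sufficient but not necessary, although it applies to infinite contexts not treated here.

Knapp, Mühlberger and Reus [8] go beyond witnesses by refining lower and upper bounds on the behaviour of a program. Lemma 4 uses the same idea. Example 2 shows that a well-posed frame need not offer such a procedure a first decision that is valid for all programs. Self-supporting sets are analogous to the unfounded sets of logic programming [13].

Equations that are solvable for every choice of local rules go back to Witsenhausen [14], who distinguished solvability from causality. In physics they are studied as *process functions*. The equivalence of existence and uniqueness for these is known [1, 2], so (a) ⇔ (b) is a transfer of that result. Those papers also argue by fixing one party's rule at a time. The averaging argument is familiar for Boolean networks [9]. Lemma 3 corresponds to pairwise exclusivity [4] and to the Szabó–Welzl condition for unique sink orientations [11], which is also the setting of the two-call recursion in Theorem 4.

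For $n=3$, Example 2 is an epistemic version of the Lugano process [3]. For larger odd $n$, its dependencies resemble an example of Morris [10]. Tselentis and Baumeler [12] conjectured that a graph is the causal structure of a consistent process whenever each cycle contains two nodes with a common parent. This was recently proved in [15]. Corollary 1 is an epistemic counterpart, and the combinatorial content of Lemma 5 may overlap with the consistency condition used there.

To our knowledge, the self-support criterion for knowledge-based programs is new, as are its equivalence with optimality and ordered synthesis, its perfect recall form, and the complexity results for it.

## 9 Conclusion

For finite frames with the observational semantics, one condition governs existence, uniqueness and optimality of implementations across all fitting programs. It also determines when ordered synthesis can be made exact for all of them. With perfect recall and positive next-step tests, finite circular support obstructs existence, while infinite regress obstructs only uniqueness.

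Two questions remain. The first is whether an implementation, or equivalently a successful order, can be found in PTIME in every well-posed frame. Lemma 5 establishes existence without an efficient construction, and Theorem 4 is exponential in the number of menus without a least option. The second is whether Theorem 2 extends to tests with unbounded temporal operators, where knowledge at one view can depend on infinitely many choices.
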